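# Under the Primal Pathwidth SETH, the Base 2 of the Balas–Simonetti Dynamic Program Is Optimal Even in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Number the cities of a traveling salesman problem from 1 to $n$, and admit only those tours in which $i$ comes before $j$ whenever $j\ge i+k$. A dynamic program of Balas, implemented and extended by Balas and Simonetti, finds the best such tour in time $O(k^22^kn)$. The unrestricted problem in the Euclidean plane can be solved in time $2^{O(\sqrt n)}$, so one might expect a much milder dependence on $k$ for cities in the plane.

We show that the plane gives no advantage in the exponent. For integer data of polynomial magnitude and rounded distances, the best base of the exponential is the same for planar instances, for arbitrary asymmetric instances, and for 3-SAT parameterized by pathwidth. In particular, such planar instances can be solved in time $(2-\varepsilon)^kn^{O(1)}$ for some $\varepsilon>0$ if and only if the Primal Pathwidth Strong Exponential Time Hypothesis is false.

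The same equivalence holds for planar problems with time windows of equal length, where $k$ is the largest number of overlapping windows. Two dimensions are needed: for cities on a line, Balas's problem is solvable in polynomial time even when $k$ is part of the input.

## Contents

1. Introduction
2. The Table Problem
3. The Frame
4. The Reduction
5. Time Window Problems
6. Cities on a Line
7. Conclusions

# Chapter 1. Introduction

## 1.1 Background

A *tour* starts at the home city 1, visits each of the cities $2,\dots,n$ once, and returns home. Balas [1] studied the traveling salesman problem (TSP) under the restriction

> (i) city $i$ is visited before city $j$ whenever $j\ge i+k$,

and under the more general restriction

> (ia) city $i$ is visited before city $j$ whenever $j\ge i+k(i)$.

His dynamic program solves the first problem in time $O(k^22^kn)$. Simonetti [15] and Balas and Simonetti [2] implemented it for both restrictions. They used it as an exact method for time window problems and as a local search for arbitrary TSP's. The factor $2^k$ confined the experiments of [15] to $k\le17$, and we ask whether this factor can be reduced.

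The natural place to look for an improvement is the Euclidean plane. The experiments in [15, Section 4.2] suggest that the local search is most useful on Euclidean or nearly Euclidean instances. Geometry also speeds up other algorithms for the TSP. It lowers the time for the unrestricted problem to $2^{O(\sqrt n)}$ [4], and the time for the best pyramidal tour from quadratic to nearly linear [5].

We know of no earlier lower bound specific to (i). The choice $k=n$ gives NP-hardness in the plane [14], but by [4] such instances cannot rule out time $2^{O(\sqrt k)}n^{O(1)}$. Beisegel, Ratajczak and Scheffler [3] prove hardness for general precedence constraints, parameterized by the width of the partial order. Cygan, Kratsch and Nederlof [6] and Kluk and Nederlof [9] prove lower bounds in terms of the pathwidth of the input graph, the latter for tropical circuits. These results concern other parameters and non-geometric costs.

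Our point of comparison is 3-SAT, given with a path decomposition of width $p$ of the primal graph. (This graph joins two variables when they share a clause.) The *Primal Pathwidth Strong Exponential Time Hypothesis*, or pw-SETH, of Lampis [10] says that there is no algorithm with running time $(2-\varepsilon)^p$ times a polynomial. It has survived the refutations of ETH and SETH announced in 2026; see [11]. Splitting long clauses shows that its failure would also solve CNF-SAT with $v$ variables and unrestricted clause length in time $(2-\varepsilon)^v$ times a polynomial. No such algorithm is known [13].

## 1.2 Results

The *exponent* of a problem with parameter $k$ is the infimum of the numbers $\alpha\ge0$ for which instances $I$ can be solved in time $2^{\alpha k}|I|^{O(1)}$. Let $\sigma\le1$ be the exponent of 3-SAT with parameter $p$. The pw-SETH says that $\sigma=1$.

An instance is *planar* if its cities are distinct points of $\mathbb Z^2$ and its costs are the Euclidean distances rounded to the nearest integer. In Theorems 1.2.1 and 1.2.2 all numbers are integers written in unary, which only strengthens the lower bounds.

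**Theorem 1.2.1** *Both of the following problems have exponent $\sigma$:*

1. *the TSP with condition (i) on planar instances, with parameter $k$;*
2. *the asymmetric TSP with nonnegative costs and condition (ia), with parameter $\max_i k(i)$.*

*Hence the base 2 can be lowered for either problem if and only if the pw-SETH is false.*

In a time window problem the salesman leaves home at time 0, travel times equal costs, and waiting is allowed. Every city other than home has a window, which may open before time 0.

**Theorem 1.2.2** *The TSP with time windows of equal length on planar instances, parameterized by the largest number of windows with a common point, has exponent $\sigma$. This holds whether total time or total distance is minimized.*

**Theorem 1.2.3** *For cities at integer points of a line, the TSP with condition (i) is solvable in polynomial time, with $k$ part of the input.*

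The main work is the lower bound for the plane. To preserve the exponent, almost every one of $k$ consecutive cities must carry a bit of its own, so we cannot afford even two cities per bit. We force the salesman to travel a figure eight many times, using only a constant number of cities per round (Chapter 3). The bits are stored in single cities near the crossing of the figure eight. Each of them can be visited in either of two consecutive rounds (Chapter 4).

Two auxiliary steps use known methods. Chapter 2 uses the grouping and repetition arguments of Lokshtanov, Marx and Saurabh [12], which also appear in [10], together with constant-weight codes [7]. Section 4.4 follows the encoding of small-space computations by Iwata and Yoshida [8].

# Chapter 2. The Table Problem

The geometry will copy a bit from one round to the next only imperfectly: a 0 may turn into a 1. We therefore start from a problem that tolerates such errors.

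A *table* with $w$ columns and an even number $R\ge2$ of rows consists of

- a set $E\subseteq\{1,\dots,R-1\}\times\{1,\dots,w\}$;
- a *test* $(i_r,e_r)\in\{1,\dots,w\}\times\{0,1\}$ for each odd row $r$;
- a partition of the rows into intervals, called *clauses*, each beginning with an odd row and ending with an even row.

A *solution* is a 0–1 array $(u_{r,i})$ such that $u_{r,i}\le u_{r+1,i}$ for all $(r,i)\in E$, and every clause contains an odd row $r$ with $u_{r,i_r}=e_r$.

**Proposition 2.1** *Fix $\varepsilon>0$. A 3-CNF formula with a path decomposition of width $p$ can be transformed in polynomial time into a table with $w\le(1+\varepsilon)p+O_\varepsilon(1)$ columns that has a solution if and only if the formula is satisfiable.*

**Proof.** Choose constants $b,c$ with $c\le(1+\varepsilon)b$ and $\binom{c}{\lfloor c/2\rfloor}\ge2^b$. Encode $\{0,1\}^b$ injectively by *codewords* of length $c$ with exactly $\lfloor c/2\rfloor$ ones.

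A sweep through the path decomposition gives a straight-line program on $p+1$ one-bit registers. Each instruction either overwrites a register with a guessed bit or checks a clause on at most three registers. The program has an accepting run exactly when the formula is satisfiable.

Divide the registers into $d=\lceil(p+1)/b\rceil$ groups of size $b$, adding unused registers if necessary. Represent each group by a *block* of $c$ Boolean variables, and give the group a new block whenever one of its registers is overwritten. An instruction then becomes a constraint on at most three blocks. The constraint says that these blocks hold codewords, and that the decoded values satisfy the clause or, for an overwrite, agree on the other registers.

Write each constraint as a CNF formula on at most $3c$ variables. List these formulas in program order, repeating each one $3c+1$ times in succession. Give two rows to each occurrence of a literal, so that each listed clause becomes a clause of the table.

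A block is *alive* from the first to the last row of the constraints involving it. At most $d+1$ blocks are alive in any row. With $w=c(d+1)$ columns, we can therefore give each block $c$ columns of its own for its lifetime. Put $(r,i)$ in $E$ when column $i$ belongs to the same block in rows $r$ and $r+1$. The test of an odd row is its literal.

An accepting run gives a solution in which every block is constant. Conversely, take any solution. Each column of a block changes at most once while the block is alive. So for each constraint, one of its $3c+1$ copies sees no change in the blocks involved. In that copy the blocks hold codewords satisfying the constraint. Two codewords obtained in this way for the same block are comparable coordinatewise and have equal weight, so they are equal. These codewords describe an accepting run. $\square$

# Chapter 3. The Frame

From here through Proposition 4.3.1, distances are not rounded and several cities may occupy the same point.

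## 3.1 Defining the Route

Fix the constants
$$\rho=125,\qquad L=30\rho=3750,\qquad m=(\rho-1)^2-1=15375,\qquad M=6(m+2).$$
The *sites* $Q_1,\dots,Q_6$ are the axis-parallel squares of side $2\rho$ centered at
$$(L,0),\quad(L,L),\quad(0,L),\quad(0,-L),\quad(-L,-L),\quad(-L,0).$$
Site indices are read modulo 6. The *leg* from $Q_j$ to $Q_{j+1}$ joins the midpoints of their facing sides, so its length is the distance between the two squares. Its ends are the *exit gate* of $Q_j$ and the *entry gate* of $Q_{j+1}$. The legs from $Q_6$ to $Q_1$ and from $Q_3$ to $Q_4$ cross at the origin. We call these two the *crossing legs*.

In each site we choose three *lanes*. These are internally disjoint paths in the unit grid that join the two gates and have $m$ interior points each.

To construct them, we may assume by symmetry that the site is $[-\rho,\rho]^2$, with gates $(-\rho,0)$ and $(0,\rho)$. Start with the two paths along the boundary and the path along the axes, of lengths $2\rho$, $6\rho$ and $2\rho$. Assign to them the open upper left, lower left and upper right quarters of the square, respectively. Along the left side of its quarter, each path has $(\rho-1)/2$ disjoint unit edges that avoid the corners of the quarter. Any of these can be replaced by a rectangular detour into the quarter, of depth at most $\rho-1$. This adds any even length up to $(\rho-1)^2$, so all three paths can be given length $(\rho-1)^2=m+1$. Each gate has three grid neighbors in its site, one on each lane.

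The *route* starts at the exit gate of $Q_6$ and makes $R$ rounds through $Q_1,\dots,Q_6$. Round $r$ uses lane number $r\bmod3$ in every site. Let $\Lambda$ be the length of the route.

The successive visits of the route to gates and interior lane points are its *stations*, numbered $0,\dots,S$, where $S=RM$. A station that is not at a gate is a *pin*. For $1\le t\le T:=6R$, *stop* $t$ consists of the stations $(t-1)(m+2)+1,\dots,t(m+2)$, which lie in $Q_t$. Stop 0 consists of station 0.

We now place the *frame cities*, giving each a *mark* $\mu$.

- At a pin $g$ there are two cities, $A_g$ with mark $g-M$ and $B_g$ with mark $g$.
- At a gate station $g$ there is one city, with mark $g-M/2$.

The cities of stations 0 and $S$ are two copies of the home city. They stand for the beginning and the end of the tour. The initial ordering will be chosen so that condition (i) implies
$$x\text{ is visited before }y\quad\text{whenever}\quad\mu(y)>\mu(x)+M.\tag{3.1}$$
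All marks in this paper lie strictly between $-M$ and $S$, so the copies of home satisfy (3.1) automatically.

## 3.2 Forcing the Route

Condition (3.1) leaves each city about one round of freedom. A tour might use this freedom to uncross the figure eight or to combine two rounds. We show that this does not pay.

**Proposition 3.2.1** *A tour of the frame cities that satisfies (3.1) and has length less than $\Lambda+0.4$ visits them in the order of their stations.*

**Proof.** Call a pin $q$ *whole* if $A_q$ and $B_q$ are consecutive in the tour. By (3.1), a whole pin $q$ has the following property:
$$\text{cities with mark}<q-M\text{ precede it, and cities with mark}>q\text{ follow it.}\tag{3.2}$$
In particular, whole pins are visited in increasing order.

A stop $t$ with $0<t<T$ is *good* if it has a whole pin, and *bad* otherwise. Choose one whole pin of each good stop as its *checkpoint*. Stops 0 and $T$ are also good, with the two copies of home as their checkpoints.

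The checkpoints cut the tour into *stretches*. A stretch from checkpoint $t$ to checkpoint $t'$ is *long* if $t'>t+1$. A stretch that is not long is *direct* if exactly one of its edges joins different sites, and *indirect* otherwise. An edge of length zero between cities of different stations is a *merger*. Let $\beta$, $\gamma$, $X$ and $Z$ count the bad stops, the indirect stretches, the pins that are not whole, and the mergers. Then $X\ge m\beta$.

*Step 1: a bound on the length.* For different sites $Q_a,Q_b$, let $\delta(a,b)$ be their distance minus 1, and let $\delta(a,a)=0$. An edge of positive length from $Q_a$ to $Q_b$ has length $1+\delta(a,b)$ plus a nonnegative *slack*. Let $s$ be the total slack. The tour has $S+X-Z$ edges of positive length, while
$$\Lambda=S+\sum_{t=1}^{T}\delta(t-1,t).$$
We compare the sum of $\delta$ over each stretch with its sum over the corresponding legs of the route. For a direct stretch the sums agree. A long stretch from $t$ to $t'$ falls short by at most $2L(t'-t)\le4L(t'-t-1)$. Together, the long stretches fall short by at most $4L\beta$.

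If two different sites have centers at distance $D$, then $D\ge L$. Since $2\sqrt2\rho+1\le L/10$, we have $0.9D\le\delta\le D$. A walk through site centers with at least two steps has length at least $2L$. If it joins the two sites of a crossing leg, it has length at least $2\sqrt2L$. An indirect stretch therefore has sum at least $1.8L$ where the route has at most $L$, or at least $2.5L$ where the route has at most $2L$. Consequently
$$\text{length}-\Lambda\ \ge\ X-Z-4L\beta+\tfrac12L\gamma+s.\tag{3.3}$$

*Step 2: a bound on the mergers.* Suppose that a merger joins a city $x$ of station $g$ to a city $y$ of station $g'>g$. Charge it to the stop $t$ containing $g$.

If $g$ is a pin, then $g'\ge g+3M$, because a lane is used only every third round. Thus $\mu(x)\le g$ and $\mu(y)\ge g+2M$. Every pin $q$ of stop $t+7$ satisfies $g+M<q<g+2M$. If $q$ were whole, it would separate $x$ from $y$ by (3.2). So stop $t+7$ is bad.

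Moreover, no second pin of stop $t$ has such a merger $x'y'$. Otherwise (3.1) would put $x$ before $y'$ and $x'$ before $y$, which is impossible for two disjoint pairs of consecutive cities. The mergers charged to a stop therefore meet it in at most two pin cities and two gate cities. There are at most 8 of them.

If $g$ is a gate station, then $g'\ge g+M$, and station $g+M/2$ belongs to stop $t+3$. Suppose that stops $t+2$, $t+3$ and $t+4$ are good. By (3.2), $x$ precedes checkpoint $t+4$ and $y$ follows checkpoint $t+2$. Since $x$ and $y$ are consecutive, both lie between these checkpoints. They are in $Q_t$, so one of the two stretches between the checkpoints is indirect.

Thus every charged stop is accounted for by a bad stop or an indirect stretch. A bad stop accounts for at most four charged stops, and an indirect stretch for at most two. Hence $Z\le32(\beta+\gamma)$.

*Step 3: the order.* Substituting into (3.3) gives
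$$0.4>(m-4L-32)\beta+(L/2-32)\gamma+(X-m\beta)+s.$$
The two coefficients are 343 and 1843. It follows that $\beta=\gamma=X=0$ and $s<0.4$.

All pins are now whole and in order, and all stretches are direct. So the tour consists of consecutive pieces numbered $0,\dots,T$, where piece $t$ lies in $Q_t$ and contains checkpoint $t$. By (3.2), each city of stop $t$ occurs between checkpoints $\max(t-4,0)$ and $\min(t+4,T)$, inclusive. It must therefore belong to piece $t$.

Since $s<\sqrt2-1$, every edge within a piece has length 0 or 1. A gate is at distance 1 from only one other station of its stop, and that station is a whole pin. So the entry gate is an end of its piece, next to the first pin, and the exit gate is the other end, next to the last pin. $\square$

# Chapter 4. The Reduction

## 4.1 Defining the Customers

Fix a table with $w$ columns and $R$ rows. The number $n$ of cities will be determined in Section 4.2 and depends only on $w$ and $R$. Let $N$ be the least multiple of $L-\rho$ with $N\ge n$. Enlarge the frame by the integer factor $\lambda=N^{14}/(L-\rho)$.

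Round $r$ now contains a horizontal crossing leg $H_r$ from $(-N^{14},0)$ to $(N^{14},0)$. It is followed by a vertical crossing leg $V_r$ from $(0,N^{14})$ to $(0,-N^{14})$. Assign *time* $g$ to station $g$, and time $g+\frac12$ to the edge of the route leaving it. The times of $H_r$ and $V_r$ are
$$h_r=(r-1)M+\tfrac12,\qquad v_r=h_r+M/2.$$

We add a column 0, which will record whether the current clause still awaits a successful test. Column $i$, for $0\le i\le w$, has a *main abscissa* $\xi_i=iN^4$ and a *side abscissa* $\xi_i'=iN^4+N^2$. All these abscissae lie in $[0,N^5]$. The following cities are the *customers*.

| Type | Created for | Position | Mark | Permitted legs |
|---|---|---|---|---|
| link | each $(r,i)\in E$ | $(\xi_i,\ r\bmod2)$ | $h_r$ | $H_r,V_r,H_{r+1}$ |
| carry | each row $r$ not last in its clause | $(\xi_0',1)$ for odd $r$; $(\xi_0,0)$ for even $r$ | $h_r$ | $H_r,V_r,H_{r+1}$ |
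| flag | each row $r$ first or last in its clause | $(\xi_0,0)$ | $h_r-2$ | $H_r,V_r$ |
| probe | each odd $r$ | $(\xi'_{i_r},\ 1-e_r)$ | $h_r-2$ | $H_r,V_r$ |
| two beacons | each odd $r$ | $(\xi_0',N^6)$ and $(\xi'_{i_r},N^6)$ | $v_r$ | $V_r,H_{r+1},V_{r+1}$ |

The permitted legs of a customer with mark $\mu$ are exactly the crossing legs whose times lie in $[\mu,\mu+M]$. An assignment of the customers to permitted legs is *straight* if

- (a) no beacon is assigned to a leg $H_r$;
- (b) customers of the same column on the same leg $H_r$ have the same ordinate;
- (c) customers on the same leg $V_r$ have the same abscissa.

**Proposition 4.1.1** *The table has a solution if and only if there is a straight assignment.*

**Proof.** Given an array $u$, say that a customer in column $i$ with ordinate $y\in\{0,1\}$ *fits* $H_r$ if $y+r\equiv u_{r,i}\pmod2$. The positions were chosen so that:

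- a link or carry of row $r$ and column $i$ fits at least one of $H_r,H_{r+1}$ exactly when $u_{r,i}\le u_{r+1,i}$;
- the probe of row $r$ fits $H_r$ exactly when $u_{r,i_r}=e_r$;
- the flag of a first row $r$ fits $H_r$ exactly when $u_{r,0}=1$, and that of a last row exactly when $u_{r,0}=0$.

Let $u$ be a solution. In each clause select an odd row $r^*$ whose test succeeds. For the rows of that clause, set $u_{r,0}=1$ if $r\le r^*$ and $u_{r,0}=0$ otherwise. For a selected row $r$, assign its carry to $V_r$. For every other odd row $r$, assign its probe to $V_r$. In either case, assign the beacon with the same abscissa to $V_r$ and the other beacon to $V_{r+1}$. Every remaining customer fits a permitted horizontal leg, and we assign it there. This assignment is straight.

Conversely, take a straight assignment. By (a) and (b), we can choose $u$ so that every customer assigned to $H_r$ fits $H_r$. By (a) and (c), the two beacons of an odd row $r$ occupy both $V_r$ and $V_{r+1}$. Hence no customer with a main abscissa is on a vertical leg.

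All links and flags are therefore on horizontal legs. The links give the inequalities required by $E$. The flags show that each clause contains rows $r,r+1$ with $u_{r,0}=1$ and $u_{r+1,0}=0$. The carry of this row $r$ must be on $V_r$, so $r$ is odd. By (c), the probe of row $r$ is then on $H_r$, so its test succeeds. $\square$

## 4.2 Defining the Initial Ordering

For every $\mu\in\frac12\mathbb Z$ with $-M<\mu<S$, create a *class* of slots. It has slots $0,\dots,w$ if $\mu\equiv\frac12\pmod M$, and two slots otherwise. Put every city other than home into the class of its mark. A link or carry of column $i$ takes slot $i$.

There is room for the other cities. An integer mark belongs to at most two pin cities or to one gate city, since $M/2$ is a multiple of $m+2$. Each of the marks $h_r-2$ and $v_r$ belongs to at most two customers.

Fill every empty slot with a *dummy* city. A dummy in class $\mu$ has mark $\mu$ and is placed at any station $g$ with $\mu<g<\mu+M$. List home first, and then the other cities by class and, within a class, by slot. This gives $n=O(R(w+M))$ cities. Set
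$$k=w+4M.$$
Any $2M$ consecutive classes contain exactly $(w+1)+2(2M-1)=k-1$ slots. So for cities $x,y$ other than home, condition (i) requires $x$ to precede $y$ exactly when
$$\mu(y)>\mu(x)+M,\quad\text{or}\quad\mu(y)=\mu(x)+M\text{ and }y\text{ has a higher slot than }x.\tag{4.1}$$
In particular, (i) implies (3.1).

## 4.3 Measuring the Tours

For $a,b\ge0$ let $\varphi(a,b)=\sqrt{a^2+b^2}-a$. This function is nonincreasing in $a$ and increasing in $b$. For $a>0$ it satisfies
$$\frac{b^2}{2a+b}\le\varphi(a,b)\le\frac{b^2}{2a}.\tag{4.2}$$

**Proposition 4.3.1**

1. *If the table has a solution, some tour satisfying (i) has length at most $\lambda\Lambda+N^{-3}$.*
2. *If some tour of the frame cities and customers satisfies (3.1) and has length less than $\lambda\Lambda+N^{-2}/3$, the table has a solution.*

**Proof.** (1) Take a straight assignment and follow the route. At each station visit its cities, including dummies, with $A_g$ before $B_g$. Visit the customers assigned to $H_r$ from left to right, and those assigned to $V_r$ from top to bottom.

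Each city $x$ is visited at a time in $[\mu(x),\mu(x)+M]$. A requirement (4.1) can thus fail only if $x$ and $y$ are both visited at time $\mu(x)+M=\mu(y)$. Gate cities, dummies, flags and probes are visited strictly inside their intervals. Two beacons never have marks differing by $M$, since beacons belong to odd rows. Two cases remain. If $x=A_g$ and $y=B_g$, their order is correct by construction. If both are links or carries on one horizontal leg, then $y$ has the higher column and is visited later. So the tour satisfies (i).

An edge that advances by $a$ along a crossing leg and moves by $b$ across it adds $\varphi(a,b)$ to the length of the route. Between different columns on $H_r$ we have $a\ge N^4/2$ and $b\le1$. For an edge at a gate we have $a\ge N^{14}/2$ and $b\le N^5$. All other edges on crossing legs have $b=0$. By (4.2), each of the at most $N$ edges adds at most $N^{-4}$.

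(2) Skipping the customers does not lengthen the tour. By Proposition 3.2.1, the frame cities are visited in the order of their stations. The path between any two consecutive frame cities therefore exceeds their distance by less than $N^{-2}/3$.

Frame cities are at distance at least $N^{14}$ from the origin, and customers at distance at most $2N^6$. Except on crossing legs, consecutive frame cities are less than $N^{14}$ apart. Hence every customer is visited on a crossing leg.

This leg is permitted. Indeed, by (3.1) a customer with mark $\mu$ follows $A_g$ for every pin $g<\mu$, and precedes $B_g$ for every pin $g>\mu+M$. If the time $\tau$ of its leg were outside $[\mu,\mu+M]$, it would miss this interval by at least 2. The pin $\tau+\frac32$ (if $\tau<\mu$) or the pin $\tau-\frac32$ (if $\tau>\mu+M$) would then give a contradiction.

Suppose that two points of the path replacing a leg are $a$ apart along the leg and $b$ apart across it. Projecting the rest of the path onto the leg shows that the path exceeds the leg by at least $\varphi(a,b)$. A violation of (a), (b) or (c) therefore costs at least
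$$\varphi(N^{14}+N^5,\,N^6),\qquad\varphi(N^2,\,1),\qquad\text{or}\qquad\varphi(N^6,\,N^2),$$
respectively. For (a), the two points are the beacon and a gate. By (4.2), each of these numbers is at least $N^{-2}/3$. So the assignment is straight, and Proposition 4.1.1 applies. $\square$

**Proof of the lower bound in Theorem 1.2.1.** Multiply all coordinates by $N^5$, move city $j$ by $j$ units to the right, and round the distances. The cities are now distinct integer points with coordinates $O(n^{19})$. The moves and the rounding change the length of any tour by at most $N^2$.

If the table has a solution, the optimum under (i) is at most $N^5\lambda\Lambda+2N^2$. If it has none, apply Proposition 4.3.1(2) after skipping the dummies. The optimum is then at least $N^5\lambda\Lambda+N^3/3-N^2$, which is larger.

By Proposition 2.1, $k\le(1+\varepsilon)p+O_\varepsilon(1)$. An algorithm for planar instances with running time $2^{\alpha k}|I|^{O(1)}$ thus gives $\sigma\le(1+\varepsilon)\alpha$ for every $\varepsilon>0$. Hence $\alpha\ge\sigma$. $\square$

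## 4.4 The Converse Reduction

Problem 1 of Theorem 1.2.1 is a special case of problem 2. It remains to show that problem 2 has exponent at most $\sigma$.

**Proof of the upper bound in Theorem 1.2.1.** Let $k=\max_i k(i)\le n$. We describe a nondeterministic procedure that tests for a feasible tour of cost at most $C$.

The procedure stores three scalars: the least unvisited city $f$, the current city $j$, and the cost so far. It also stores bits $z_0,\dots,z_{k-1}$. The bit $z_a$ represents the number $i\in[f,f+k)$ with $i\equiv a\pmod k$, and says whether $i$ is a visited city. No city numbered $f+k$ or higher can be visited before $f$. Initially $f=2$, $j=1$, and everything else is zero. The following is repeated $n-1$ times.

1. Guess the next city $j\in[f,f+k)$ and update the cost. Reject if it exceeds $C$.
2. For $a=0,\dots,k-1$, let $i$ be the number represented by $z_a$. If $i=j$, require $z_a=0$ and set $z_a=1$. If $i<j$ and $i+k(i)\le j$, require $z_a=1$.
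3. Run through $a=0,\dots,k-1$ twice. Whenever $a\equiv f\pmod k$ and $z_a=1$, set $z_a=0$ and increase $f$ by 1.

At the end, add the cost of returning home and compare with $C$.

There are $O(nk)$ elementary steps. Each involves the scalars, which have $O(\log|I|)$ bits, and at most one bit $z_a$ whose index is known in advance. Introduce new Boolean variables for the output of each step, and forbid each invalid combination of input and output by a clause. This gives a CNF formula of polynomial size.

For each step, form a bag from the variables describing the memory before and after it. These bags form a path decomposition of width $k+O(\log|I|)$. Splitting the long clauses one at a time gives a 3-CNF formula and increases the width by at most 2.

For every $\alpha>\sigma$, the test therefore takes time $2^{\alpha k}|I|^{O(1)}$. Searching over $C$ and then fixing the guesses one at a time produces an optimal tour. $\square$

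# Chapter 5. Time Window Problems

In [15, Chapter 3], precedence constraints are derived from time windows. For the lower bound we go the other way and derive windows from the marks.

**Proof of Theorem 1.2.2.** Let $\omega$ be the largest number of windows with a common point.

For the upper bound, list the cities after home in the order of their windows. The windows have equal length, so those of cities $i$ and $j\ge i+\omega$ are disjoint. Every feasible tour thus satisfies (i) with $k=\omega$. Use the procedure of Section 4.4 with the clock as a fourth scalar, and check each window when its city is guessed.

For the lower bound, take the frame cities and customers of Section 4.1. All rounds have the same length $\Pi$, since all lanes have equal length. For $\tau\in\frac12\mathbb Z$, let $\theta(\tau)$ be the distance along the route to the station or edge midpoint with time $\tau$. Extend $\theta$ by $\theta(\tau+M)=\theta(\tau)+\Pi$. Define
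$$a_x=\theta(\mu(x))+\begin{cases}\xi_i&\text{if }x\text{ is a link or carry of column }i,\\-N^6&\text{if }x\text{ is a beacon},\\0&\text{otherwise.}\end{cases}$$
Give each city $x$ other than home the window $[a_x-N^3,\ a_x+\Pi+N^3]$.

If the table has a solution, the tour of Proposition 4.3.1(1), without its dummies, reaches $x$ between $a_x$ and $a_x+\Pi+N^2+N^{-3}$. It never waits, and it meets every window with a margin greater than 1 at both ends.

Conversely, if $\mu(y)>\mu(x)+M$, then
$$a_y-a_x-\Pi\ge\lambda/2-2N^6>2N^3.$$
So the window of $x$ closes before that of $y$ opens, and every feasible tour satisfies (3.1). If the table has no solution, Proposition 4.3.1(2) shows that both the length and the duration of any feasible tour are at least $\lambda\Lambda+N^{-2}/3$.

Now consider the windows containing a given moment. Their values $a_x$ lie in an interval of length $\Pi+2N^3$. For links and carries, these values fall into $w+1$ residue classes modulo $\Pi$ and are at least $N^4$ apart. So at most $w+2$ links and carries occur. The marks of the other cities that occur lie in an interval of length $M$, with at most two cities per mark. Hence $\omega\le w+O(1)$.

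Finally, scale, move and round as in Section 4.3, and multiply the endpoints of the windows by $N^5$. The moves and the rounding change arrival times by at most $N^2$. This preserves both the margins and the gap, and Proposition 2.1 completes the proof. $\square$

# Chapter 6. Cities on a Line

The reduction depends on the salesman's ability to pass close to a city without visiting it. On a line he cannot do so, and the state space collapses.

**Proof of Theorem 1.2.3.** Let $x_j$ be the position of city $j$. Consider walks that start at home and step between neighboring occupied points. Let $f$ be the least unserved city, and call $j$ *available* if $j<f+k$. Home is served first. Afterwards, whenever an available unserved city is at the current point, it is served at once and $f$ is updated.

If a closed walk serves every city, its order of service satisfies (i) and gives a tour no longer than the walk. Conversely, traverse a tour satisfying (i) as a walk. By induction, the walk serves each city no later than the tour does. It therefore suffices to find a shortest closed walk serving every city.

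After all possible service at the current point $x$, define the *key* $(x,i^-,i^+)$. Here $i^-$ and $i^+$ are the least available unserved cities to the left and to the right of $x$, or $\infty$ if there is none. Every city is served when both are $\infty$. Otherwise $f=\min(i^-,i^+)$.

We claim that the key and the direction of a step determine the next key. By symmetry, consider a step to the right, ending at $x'$. If $i^+=\infty$ or $x'<x_{i^+}$, then $f$ does not change, and the new key is $(x',i^-,i^+)$.

Suppose that $x'=x_{i^+}$. Before the step, no city $j>i^+$ with $x_j\ge x'$ has been served. Otherwise $i^+$ would have been available when $j$ was served, and the walk would have served it on the way back to $x$. So the available unserved cities at or to the right of $x'$ are exactly the cities $j$ with $i^+\le j<f+k$ and $x_j\ge x'$. All unavailable cities are unserved.

The available unserved cities to the left of $x'$, if there are any, are $i^-$ and possibly some with higher numbers. None of them is served in this step, so those with higher numbers affect neither $f$ nor the new key. The service at $x'$ and the new key can thus be computed from the old key, which proves the claim.

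We obtain a shortest path problem from the initial key to $(x_1,\infty,\infty)$, in a digraph with $O(n^3)$ nodes and out-degree at most 2. $\square$

# Chapter 7. Conclusions

For data of polynomial magnitude, the exponential difficulty of the Balas–Simonetti neighborhood is already fully present in the Euclidean plane with a single value of $k$. Any reduction of the base there would carry over to asymmetric costs, to city-specific values $k(i)$, and to 3-SAT parameterized by pathwidth. Under the pw-SETH no such reduction exists.

The result is asymptotic. The construction adds $4M=369048$ to $k$, so it says nothing about running times at the small values of $k$ used in practice. It also leaves open the best polynomial factor in front of $2^k$. Finally, the relative gap in the reduction is only inverse polynomial. We do not know whether a $(1+\varepsilon)$-approximation in the plane, for fixed $\varepsilon$, can be found with a subexponential dependence on $k$.
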